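\documentclass[amsmath,aps,twocolumn]{revtex4}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\sgc}{\mathrm{V}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{The Number of Oscillations before First Passage\\
in Two-Dimensional Models Is Bell-Shaped}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The first passage time (FPT) density of a resonant or periodically driven
neuron shows a train of peaks, which reflect the successive oscillations in
which the neuron may fire. We ask which sequences of firing probabilities are
possible. Take any strong Markov process with continuous paths in the plane or
on a cylinder, started at a fixed point and stopped at a threshold curve. We
prove that the number of turns made before the passage has a bell-shaped
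distribution: its $k$th difference changes sign exactly $k$ times, for every
$k$. In particular the firing probabilities rise once and then fall. No
linearity, symmetry or weak noise is assumed. For nonnegative counts this is
the only restriction, up to taking limits. It fails in three dimensions,
already for the harmonic oscillator driven by Ornstein-Uhlenbeck noise.

The same planar argument applies to the Wiener-Rice series of an oscillator
with white noise and Lipschitz force in thermal equilibrium. After Laplace
transformation this is a Stieltjes series. Its first terms give lower and upper
bounds for the Laplace transform of the FPT density, and the bounds converge
geometrically for every damping and threshold.
\end{abstract}
\maketitle

\section{Introduction}

Many noisy systems produce an event when their state first reaches a threshold.
Examples are the escape from a potential well, the failure of a vibrating
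structure and the firing of a neuron. The statistics of such events are
described by the density $\mathcal F(T)$ of the first passage time (FPT) $T$.

For a one-dimensional diffusion with constant threshold and time-independent
coefficients the shape of $\mathcal F(T)$ is understood. R\"osler proved that it
has a single maximum \cite{Ros}. Under regularity assumptions it is even
\textit{bell-shaped}, which means that its $k$th derivative changes sign exactly
$k$ times \cite{JS,K20}.

This picture is lost as soon as the system can rotate. A resonate-and-fire
neuron \cite{Izh} oscillates below threshold after the reset and has a chance to
fire in each oscillation. A periodically driven neuron has such a chance in each
period of the drive \cite{LBM}. In both cases the density can have many peaks.
Verechtchaguina, Sokolov and Schimansky-Geier \cite{VSS} reproduced the
``decaying peaks'' of the resonate-and-fire model by truncating or approximately
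summing the Wiener-Rice series \cite{Rice}; see \cite{Sch} for a later
development. A related staircase structure is reported in recent work on weakly
damped oscillators, where its analytical description is left open \cite{Arch}.
For the FitzHugh-Nagumo model, Berglund and Landon showed that the number of
small oscillations between spikes has an asymptotically geometric tail
\cite{BL}. These works concern particular models, and rely on approximations or
describe limiting regimes.

In the present work we ask what remains true for every model with two state
variables. Let $w_n$ be the probability of firing in the $n$th oscillation. Can
these weights decay and then revive? We prove that they cannot. The sequence
$w_n$ is always bell-shaped (Theorem~\ref{T:main}), and up to limits every
bell-shaped distribution on the nonnegative integers occurs
(Theorem~\ref{T:all}). Thus the one-dimensional law survives in two dimensions
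if time is replaced by the number of turns. We need only continuous paths, the
strong Markov property and a reset to a fixed point.

The closest results known to us are those of Kwa\'snicki \cite{K25} and
Wszo\l a \cite{Wsz}. They prove the bell shape of exit distributions of planar
diffusions and walks whose coefficients depend on one coordinate only, so that
the variables separate. We assume no such symmetry, and our proof is
topological. That planarity forces total positivity of hitting probabilities is
an idea of Fomin \cite{Fom}. It extends the one-dimensional theory of Karlin and
McGregor \cite{Kar}, and related facts are known for graphs on an annulus
\cite{Ken}. This idea controls sign changes along the \textit{boundary} of a
domain. Our main task is to control them along the translates of an
\textit{interior} starting point.

We first prove the general result and then apply it to neuron models. Next we
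use the same geometric argument to obtain convergent two-sided bounds from the
Wiener-Rice series of a nonlinear oscillator in equilibrium
(Theorem~\ref{T:rice}). Finally we show that colored noise can destroy the bell
shape.

\section{Exact shape of the distribution of the number of turns}

For a real sequence $w=(w_n)_{n\in\mathbb Z}$ let $\sgc(w)$ be the number of
its sign changes, zeros being ignored, and let $(\Delta w)_n=w_{n+1}-w_n$. If
$w\neq0$ tends to zero at $\pm\infty$, the discrete Rolle theorem gives
$\sgc(\Delta w)\ge\sgc(w)+1$. Hence
\begin{equation}\label{E:rolle}
\sgc(\Delta^kw)\ge k .
\end{equation}
Such a sequence is called \textit{bell-shaped} if it is nonnegative and equality
holds for all $k$. For $k=1$ this is unimodality. For $k=2$ it says that $w$ is
convex, then concave, then convex. The upper bound $\sgc(\Delta^kw)\le k$ passes
to pointwise limits. Therefore a nonzero summable limit of bell-shaped sequences
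is bell-shaped.

Let $Z=(\theta,y)$ be a time-homogeneous strong Markov process with continuous
paths on a Borel subset of the cylinder $(\mathbb R/\mathbb Z)\times[0,1)$. It
may be killed. As usual, its transition probabilities are Borel and its
filtration is right continuous. The threshold is the circle $y=0$, and $T$ is
the time at which it is first reached. We follow the angle $\theta$ continuously
as a real number and put $N=\lfloor\theta(T)\rfloor$.

\begin{theorem}\label{T:main}
Fix an initial point, a number $s\ge0$ and a bounded Borel function $g\ge0$ on
the threshold circle. Then the sequence
\begin{equation}\label{E:w}
w_n=\EE\left[e^{-sT}g(Z_T);\ T<\infty,\ N=n\right]
\end{equation}
either vanishes identically or is bell-shaped.
\end{theorem}

The case $s=0$, $g=1$ is the distribution of $N$. We may assume that $w\ne0$ and
that the initial point has $y>0$. The proof takes five steps.

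\textit{Step 1. Conditioning.} Let $Y=e^{-sT}g(Z_T)1_{\{T<\infty\}}$ and
$h(q)=\EE_qY$. The weight $Y$ factorizes at stopping times. Therefore the
measures $Y\PP_q/h(q)$ define a continuous strong Markov process on $\{h>0\}$,
the Doob transform. Passing to it, we may assume that $T<\infty$ almost surely
from every point and that $Y=1$.

Let $H$ be the largest value of $y$ before $T$. The same transformation with
$Y=1_{\{H\le y_0\}}$ or $Y=1_{\{H<y_0\}}$ conditions the process to stay in the
lower part of the cylinder.

From now on we unroll the cylinder into the strip $\mathbb R\times[0,1)$ and
denote the unrolled state space by $E$. The threshold is divided into the
segments $I_n=[n,n+1)\times\{0\}$. Put $p_n(q)=\PP_q(N=n)$. If $q-m$ denotes the
point $q$ moved $m$ periods to the left, then
\begin{equation}\label{E:shift}
p_n(q-m)=p_{n+m}(q).
\end{equation}

\textit{Step 2. Paths of constant sign.} For a bounded real sequence $f$ define
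\[
u_f(q)=\sum_nf_np_n(q).
\]
On $I_n\cap E$ this function equals $f_n$. A continuous curve in $E$ is called a
\textit{signed path} of $f$ if $u_f$ has constant sign along it and stays
bounded away from zero.

\begin{lemma}\label{L:path}
From every point $q$ with $u_f(q)\ne0$, a signed path leads to the threshold.
\end{lemma}

\textit{Proof.} Suppose $u_f(q)>0$. By the strong Markov property,
$M_t=u_f(Z_{t\wedge T})$ agrees with the martingale $\EE_q[f_N|\mathcal G_t]$ at
every stopping time, where $\mathcal G_t$ is the filtration. By the optional
section theorem $M$ is almost surely right continuous. If almost every
trajectory brought $M$ below $u_f(q)/2$, optional stopping would give
$u_f(q)\le u_f(q)/2$. So some trajectory keeps $u_f\ge u_f(q)/2$ up to time $T$.
\qed

Signed paths of opposite signs are disjoint. We combine this with a standard
consequence of the Jordan curve theorem: \textit{two curves in a closed strip or
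half-plane must meet if their endpoints alternate along its boundary}. This is
the only place where the dimension enters.

\textit{Step 3. A starting point on the upper edge.}

\begin{lemma}\label{L:top}
It suffices to prove the theorem for processes with the following property.
There are $y_0>0$ with $E\subset\mathbb R\times[0,y_0]$, a curve $\alpha(t)\in E$
for $0<t\le1$, and a probability distribution $\tilde p$, such that as $t\to0$
\begin{enumerate}
\item[(a)] $\alpha(t)$ tends to a point $\alpha_0$ of height $y_0$;
\item[(b)] $p_n(\alpha(t))\to\tilde p_n$ for every $n$.
\end{enumerate}
Moreover, either $\alpha$ is constant or $E$ contains no point of height $y_0$.
\end{lemma}

\textit{Proof.} Let $q$ be the initial point and $y_*$ the essential supremum of
$H$ under $\PP_q$.

If $\PP_q(H=y_*)>0$, take $y_0=y_*$ and condition on $H\le y_0$. This does not
change $\PP_q$. The new state space contains a point of height $y_0$, and we let
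$\alpha$ be constant at this point.

Otherwise $y_*$ exceeds the height of $q$. Take $y_0<y_*$ close to $y_*$ and
condition on $H<y_0$. The conditioned distribution of $N$ tends to the original
one as $y_0\uparrow y_*$, so it is enough to treat the conditioned process. Let
$p_n$ now refer to that process.

To find $\alpha$, consider the unconditioned process on the event
$A=\{H\ge y_0\}$, which has positive probability. Let $\lambda$ be its last time
at height $y_0$, and $\sigma_\delta$ its first time at height $y_0-\delta$ after
$\lambda$. Consider also the successive stopping times at which the height
$y_0-\delta$ is reached after a visit to $y_0$. Then $\sigma_\delta$ is the one
among them after which $y_0$ is not visited again. The strong Markov property at
these times shows that, given $A$, the trajectory after $\sigma_\delta$ is a
trajectory of the conditioned process.

Hence $p_n(Z_{(\sigma_\delta+t)\wedge T})$ is a martingale with values in
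$[0,1]$. By Doob's inequality the mean number of its passages across a given
interval is bounded uniformly in $\delta$. Since
$\sigma_\delta\downarrow\lambda$ as $\delta\downarrow0$, the limits
$\tilde p_n=\lim_{t\downarrow\lambda}p_n(Z_t)$ exist almost surely on $A$. We
have $\sum_n\tilde p_n\le1$, and bounded convergence gives
$\EE_q[\tilde p_n|A]=\PP_q(N=n|A)$. Thus $\sum_n\tilde p_n=1$ almost surely. We
take for $\alpha$ a piece of one such trajectory just after $\lambda$. \qed

\textit{Step 4. Signed paths cannot enclose the opposite sign.} Fix $k\ge1$. We
identify a finitely supported sequence $f$ with the Laurent polynomial
$f(z)=\sum_nf_nz^n$. Call $f\ne0$ \textit{admissible} if $f(z)$ is divisible by
$(1-z)^k$ and $\sgc(f)\le k+1$.

\begin{lemma}\label{L:merge}
Let $f$ be admissible. If a signed path joins $I_i$ to $I_l$, then no $f_j$ with
$i<j<l$ has the sign opposite to that of the path.
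\end{lemma}

\textit{Proof.} Write $f(z)=(1-z)^k\varphi(z)$. By Eq.~(\ref{E:shift}) and
Lemma~\ref{L:top},
\[
\tilde u_m:=\lim_{t\to0}u_f(\alpha(t)-m)=\sum_nf_n\tilde p_{n+m}
=\bigl((-\Delta)^k\psi\bigr)_m ,
\]
where $\psi_m=\sum_n\varphi_n\tilde p_{n+m}$. The sequence $\psi$ is summable.
It is not zero, because its Fourier series is the product of a nonzero
trigonometric polynomial and a nonzero continuous function. By
Eq.~(\ref{E:rolle}) there are $k+1$ indices $m$ at which $\tilde u_m$ alternates
in sign.

For each of them follow the curve $\alpha(t)-m$ from $\alpha_0-m$ for a short
time, and then continue to the threshold by Lemma~\ref{L:path}. This gives $k+1$
signed paths which cross the strip from top to bottom. Neighboring paths have
opposite signs and are disjoint. By the last assertion of Lemma~\ref{L:top} this
remains true when the upper endpoints are added. The lower endpoints are
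therefore ordered in the same way as the upper ones. They lie in segments
$I_{n_0},\dots,I_{n_k}$ with $n_0<\dots<n_k$, and $f_{n_0},\dots,f_{n_k}$
alternate in sign.

Now suppose that a positive path joins $I_i$ to $I_l$ and that $f_j<0$ for some
$j$ between $i$ and $l$. The other sign is treated in the same way. A negative
path from the top cannot cross the positive one, so it cannot end between $I_i$
and $I_l$. Replace all negative $f_j$ with $i<j<l$ by zero. The entries
$f_{n_0},\dots,f_{n_k}$ are untouched, so at least $k$ sign changes remain. But
the replacement removes at least two sign changes, which leaves at most $k-1$.
This is a contradiction. \qed

Let $f$ be admissible and $u_f(q)\ne0$. Take a signed path from $q$ to some
segment $I_n$ and define the \textit{index}
\[
\ell_f(q)=\sgc\bigl((f_i)_{i\le n}\bigr).
\]
It does not depend on the path, since two paths giving different values could be
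joined at $q$ and would contradict Lemma~\ref{L:merge}. If the first nonzero
entry of $f$ is positive, then $u_f(q)$ has the sign $(-1)^{\ell_f(q)}$.

\textit{Step 5. The index is monotone.} Fix $q$ and put $d(z)=(1-z)^k$. Then
\[
e_m:=u_{z^md}(q)=\bigl((-\Delta)^kp(q)\bigr)_m .
\]
Whenever $e_m\ne0$ define $J_m=\ell_{z^md}(q)$. This number lies in
$\{0,\dots,k\}$, and $e_m$ has the sign $(-1)^{J_m}$. We show that $J_m$ does not
increase with $m$.

Let $e_m$ and $e_{m+r}$ be nonzero and let all entries between them vanish. For
$0\le t\le1$ consider
\begin{equation}\label{E:homotopy}
f^t(z)=z^m(1-z)^k(1-t+tz)^{r-1}(1-t\pm tz),
\end{equation}
where $\pm$ is the sign of $e_me_{m+r}$. Then
\[
u_{f^t}(q)=(1-t)^re_m\pm t^re_{m+r},
\]
and this has the sign of $e_m$ for every $t$.

All roots of $f^t$ are real. For such polynomials Descartes' rule is exact:
$\sgc(f^t)$ equals the number of positive roots. It is $k$ at $t=0$ and $t=1$.
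On $0<t<1$ it is constant and equals $k$ or $k+1$. So every $f^t$ is admissible,
and $L(t)=\ell_{f^t}(q)$ is defined, with $L(0)=J_m$ and $L(1)=J_{m+r}$.

Fix $t_0$ and a signed path of $f^{t_0}$ from $q$ to a segment $I_n$. Since
$|u_{f^t}-u_{f^{t_0}}|\le\max_i|f^t_i-f^{t_0}_i|$, the same curve is a signed
path of $f^t$ for $t$ near $t_0$. The numbers of sign changes of
$(f^t_i)_{i\le n}$ and of $(f^t_i)_{i\ge n}$ add up to $\sgc(f^t)$. Neither can
decrease under a small perturbation of $f^{t_0}$. We use this three times.
\begin{itemize}
\item For $0<t_0<1$ the sum is locally constant, so both terms are. Hence $L(t)$
equals a constant $L$ on $(0,1)$.
\item At $t_0=1$ we get $L\ge J_{m+r}$.
\item At $t_0=0$ at least $k-J_m$ sign changes stay to the right of $n$, so
$L\le J_m+1$.
\end{itemize}
For $t<1$ the first entry of $f^t$ is positive. Thus $(-1)^L$ is the sign of
$e_m$, and $L$ has the same parity as $J_m$. Therefore
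$J_{m+r}\le L\le J_m$.

Each sign change of $(e_m)$ now lowers $J_m$ by at least one. There can be at
most $k$ of them. Together with Eq.~(\ref{E:rolle}) this proves
Theorem~\ref{T:main}. \qed

\medskip
We next show that nothing more can be said in general about nonnegative counts.
We use the theorem of Kwa\'snicki and Wszo\l a \cite{KW}: a one-sided sequence
is bell-shaped if and only if it is the convolution of a summable P\'olya
frequency sequence and a completely monotone sequence tending to zero. With the
classical representations of these two classes \cite{Kar}, this is the
equivalence of (ii) and (iii) below.

\begin{theorem}\label{T:all}
For a probability distribution $w$ on $\{0,1,2,\dots\}$ the following are
equivalent.

(i) It is a weak limit of distributions of $N$ for processes as in
Theorem~\ref{T:main} with $T<\infty$ almost surely.

(ii) It is bell-shaped.

(iii) Its generating function has the form
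\begin{equation}\label{E:gf}
\begin{split}
\sum_nw_nz^n={}&z^me^{c(z-1)}\prod_i(1-a_i+a_iz)\\
&\times\prod_i\frac{1-b_i}{1-b_iz}\ \int\frac{1-r}{1-rz}\,\mu(dr).
\end{split}
\end{equation}
Here $m\ge0$ is an integer, $c\ge0$, the numbers $a_i,b_i\in[0,1)$ are summable,
and $\mu$ is a probability measure on $[0,1)$.
\end{theorem}

\textit{Proof.} Theorem~\ref{T:main} shows that (i) implies (ii). It remains to
deduce (i) from (iii). By approximation we may assume that $c=0$, that the
products are finite and that $\mu$ has finite support.

We draw a directed graph on the cylinder, with all vertices on the line
$\theta=1/2$. Each factor of Eq.~(\ref{E:gf}) occupies its own horizontal band,
and the bands are traversed from top to bottom. The factor $z$ is an edge which
descends with one full turn. The factor $1-a_i+a_iz$ is a choice between such an
edge and a straight one. The factor $(1-b_i)/(1-b_iz)$ is a vertex with a
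straight descending edge and a loop around the cylinder, the loop being taken
with probability $b_i$.

The last factor, call it $G_1$, occupies the highest band. If $G_j\not\equiv1$,
put $\kappa_j=1-G_j(0)$ and define $G_{j+1}$ by
\begin{equation}\label{E:cf}
G_j(z)=\frac{1-\kappa_j}{1-\kappa_jzG_{j+1}(z)} .
\end{equation}
This is the Stieltjes continued fraction algorithm. The zeros of $G_j$ are real
and interlace with its poles, so $G_{j+1}$ is again a finite mixture of geometric
generating functions. After finitely many steps we reach $G_j\equiv1$, and there
we put $\kappa_j=0$.

Place vertices $q_1,q_2,\dots$ at increasing heights. From $q_j$ the particle
climbs to $q_{j+1}$ with one full turn with probability $\kappa_j$. Otherwise it
descends straight to $q_{j-1}$, where $q_0$ is the entrance to the next band. By
Eq.~(\ref{E:cf}), the number of turns made on the way from $q_1$ to $q_0$ has
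generating function $G_1$. We start the particle at $q_1$.

No two edges cross. To obtain a continuous strong Markov process, join the
initial pieces of the two edges leaving a vertex into one interval. Let the
particle perform Brownian motion there until it reaches an end, with lengths
chosen to give the required probabilities. Elsewhere let it move along the edges
at unit speed. \qed

Thus a nonnegative $N$ is always a constant plus a sum of independent Poisson,
Bernoulli and geometric variables and of a single mixture of geometric
variables. Its generating function is holomorphic outside $[1,\infty)$ and has
only real zeros. In particular it has no complex poles, which would modulate the
weights $w_n$ periodically.

\section{Noisy driven neurons: resonate-and-fire and periodic forcing}

Consider a stochastic differential equation in the plane with locally Lipschitz,
time-independent coefficients. The FitzHugh-Nagumo and Morris-Lecar models are
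examples, with noise in either variable or in both. Let the threshold be a
Jordan curve, possibly passing through infinity, and let the neuron be reset to
a fixed point on one side of it. Choose a point $o$ on the same side which the
process almost surely avoids, typically the rest state. Choose also a simple arc
from $o$ to the threshold.

By the Schoenflies theorem, the closed subthreshold region with $o$ removed is
homeomorphic to our cylinder, and the arc can be taken as $\theta=0$. Then $N$ is
the net number of crossings of the arc, that is, the number of turns about $o$
before the spike. Theorem~\ref{T:main} applies to it.

For differentiable voltage the turns are upcrossings in the sense of Rice. Let
\begin{equation}\label{E:osc}
\dot x=v,\qquad \dot v=\Phi(x,v)+\sqrt{2D}\,\xi(t),
\end{equation}
where $\xi$ is white Gaussian noise, $D>0$ and $\Phi$ is locally Lipschitz. The
threshold is $x=x_b$. The resonate-and-fire model of \cite{VSS} has
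$\Phi=-\gamma v-\omega_0^2x$.

\begin{corollary}
Let Eq.~(\ref{E:osc}) start at $(x_0,v_0)$ with $x_0<x_b$, and fix a level
$x_a<x_b$ with $(x_a,0)\neq(x_0,v_0)$. Let $w_n$ be the probability that the
neuron fires and has made exactly $n$ upcrossings of $x_a$ before. Then $w$ is
bell-shaped, and after normalization it has the form of Eq.~(\ref{E:gf}).
\end{corollary}

\textit{Proof.} Take $o=(x_a,0)$ and the arc $\{x=x_a,\ v>0\}$. Integrated
Brownian motion almost surely avoids $o$ and reaches $x_b$ \cite{McK}. By
Girsanov's theorem and localization, our process avoids $o$ almost surely and
reaches $x_b$ with positive probability. It crosses the arc in one direction
only, and these crossings are the upcrossings of $x_a$. \qed

Split $\mathcal F(T)=\sum_n\mathcal F_n(T)$ according to the number of
upcrossings. Then the masses of the components $\mathcal F_n$ are bell-shaped in
$n$, and so are their Laplace transforms at each $s>0$. This holds for every
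damping and noise intensity, however strongly the components overlap. When they
are well separated in time they are the visible peaks. For autonomous models we
make no claim about the \textit{heights} of the peaks. The sharp reset is
essential: a mixture of two starting points on an outward spiral gives two
humps.

Under periodic forcing the angle is time itself, and we obtain a statement about
the density.

\begin{corollary}
Let $x(t)$ solve a scalar stochastic differential equation with locally
Lipschitz coefficients of period $P$ in time. Let it start at a fixed point
below a continuous $P$-periodic threshold $x_b(t)$. For every Borel set
$A\subset[0,P)$, the sequence $\PP(T\in nP+A)$ is zero or bell-shaped. If $T$ has
a density, the same holds for the sequence $\mathcal F(t+nP)$ for almost every
$t\in[0,P)$.
\end{corollary}

\textit{Proof.} Apply Theorem~\ref{T:main} with $\theta=t/P$,
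$y=1-e^{x-x_b(t)}$, $s=0$ and $g$ the indicator of $A/P$. For the second claim
shrink $A$ to a point $t$ which is a Lebesgue point of all the functions
$\mathcal F(\cdot+nP)$ and at which their sum is finite. \qed

So the interval histogram of a periodically driven integrate-and-fire neuron,
reset at a fixed phase, has a single-humped envelope at almost every phase. The
amplitude and frequency of the drive are arbitrary. For time-independent
coefficients $P$ can be taken as small as we like, and R\"osler's unimodality is
recovered.

\section{Two-sided approximations for the Wiener-Rice series}

Planarity also constrains the upcrossings of the threshold itself. Let
$\Phi=-\gamma v-U'(x)$ in Eq.~(\ref{E:osc}), with $\gamma>0$. We assume that $U$
is twice continuously differentiable, that $U''$ is bounded and that
$e^{-\gamma U/D}$ is integrable. The stationary process is then invariant under
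time reversal combined with $v\to-v$. By Rice's formula it crosses $x_b$ upwards,
and also downwards, at a finite rate $n_0$. The speed at a crossing has the
distribution
\[
\varrho(dv)=(\gamma/D)\,v\,e^{-\gamma v^2/2D}\,dv,\qquad v>0 .
\]

We start the process at a downcrossing with this speed distribution, and let
$T_1<T_2<\dots$ be the following upcrossing times. For $s>0$ put
\[
\hat{\mathcal F}(s)=\EE e^{-sT_1},\qquad
m_p=\sum_{n\ge1}\binom{n-1}{p}\EE e^{-sT_n}.
\]
Then $m_p$ is the Laplace transform of the $p$th term
\[
\frac1{p!}\int_0^T\!\!\dots\!\int_0^Tn_{p+1}(T,t_p,\dots,t_1)\,dt_p\dots dt_1
\]
of the Wiener-Rice series, where the $n_p$ are the joint densities of
upcrossings \cite{VSS}. Formally the series reads
$\hat{\mathcal F}=m_0-m_1+m_2-\dots$. If instead the process starts at an
arbitrary instant in equilibrium, the FPT density on the event $x(0)<x_b$ has
the transform $n_0(1-\hat{\mathcal F})/s$.

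Truncations of the series give the classical alternating bounds \cite{AW}, but
these deteriorate at long times. The decoupling approximations of \cite{VSS}
require a short relaxation time and come without error bounds. The following
result needs no such condition.

\begin{theorem}\label{T:rice}
Under the above assumptions, for every $x_b$ and $s>0$ there is a finite positive
measure $\nu$ on a bounded interval $[0,K_*]$ such that
\begin{equation}\label{E:stieltjes}
m_p=\int K^p\,\nu(dK),\qquad
\hat{\mathcal F}(s)=\int\frac{\nu(dK)}{1+K}.
\end{equation}
For $k\ge1$ and $l=0,1$ define
\[
\begin{split}
Q_k^l=\max_{c\in\mathbb R^k}\Bigl[\,&2\sum_{i=0}^{k-1}c_im_{i+l}\\
&-\sum_{i,j=0}^{k-1}c_ic_j(m_{i+j+l}+m_{i+j+l+1})\Bigr].
\end{split}
\]
Then $Q_k^0\le\hat{\mathcal F}(s)\le m_0-Q_k^1$, and the two bounds differ by at
most
\begin{equation}\label{E:gap}
4(1+K_*)\left(\frac{\sqrt{1+K_*}-1}{\sqrt{1+K_*}+1}\right)^{2k}.
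\end{equation}
\end{theorem}

These are the usual Pad\'e bounds for a Stieltjes series \cite{BG}, and the new
point is Eq.~(\ref{E:stieltjes}). They use only $m_0,\dots,m_{2k}$. Already the
three terms considered in \cite{VSS} give
\begin{equation}
\frac{m_0^2}{m_0+m_1}\le\hat{\mathcal F}(s)\le m_0-\frac{m_1^2}{m_1+m_2}.
\end{equation}

\textit{Proof.} Let $\tau$ be the time of the first return to $x_b$. On
$L^2(\varrho)$ define
\[
A_\pm f(v)=\EE_{(x_b,\pm v)}\left[e^{-s\tau}f(|v(\tau)|)\right].
\]
By Rice's formula, $n_0\langle f,A_\pm g\rangle$ is the stationary rate of
excursions above or below $x_b$, each weighted by $e^{-s\tau}$, by $f$ at its
initial speed and by $g$ at its final speed. Time reversal exchanges $f$ and $g$.
(For integrated Brownian motion this symmetry is in \cite{Jac}.) Since also
$A_\pm1\le1$, both operators are self-adjoint contractions.

\textit{Positivity.} We show that $A_+\ge0$; the proof for $A_-$ is the same.
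Otherwise the compression of $A_+$ to the step functions on some finite
partition of $(0,\infty)$ into intervals has a negative eigenvalue. Let $f$ be
the eigenfunction, and let it have $r$ sign changes. On each interval the
average of $A_+f$ is a negative multiple of the value of $f$. We can therefore
choose $v_0<\dots<v_r$ at which $A_+f$ alternates in sign, beginning with the
sign opposite to the first nonzero value of $f$.

Apply the argument of Lemma~\ref{L:path} to the function
$u(q)=\EE_q[e^{-s\tau}f(|v(\tau)|)]$ on the half-plane $x\ge x_b$, taking
$\tau=0$ at boundary points with $v<0$. It gives curves from $(x_b,v_i)$ to
points $(x_b,-v_i')$ along which $u$ has the sign of $A_+f(v_i)$. Neighboring
curves are disjoint and hence nested, so $v_0'<\dots<v_r'$. Thus $f$ alternates
in sign at these $r+1$ points, beginning with the sign opposite to its first
nonzero value. It then has at least $r+1$ sign changes, a contradiction.

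\textit{Spectral representation.} The operator $C=A_-^{1/2}A_+A_-^{1/2}$ is
self-adjoint, with $0\le C\le1$. By the strong Markov property and the spectral
theorem,
\[
\EE e^{-sT_n}=\langle A_-^{1/2}1,\,C^{n-1}A_-^{1/2}1\rangle
=\int r^{n-1}\mu(dr)
\]
for a positive measure $\mu$ on $[0,1]$ of total mass $\hat{\mathcal F}(s)\le1$.
Hence $m_p=\int r^p(1-r)^{-p-1}\mu(dr)$. We show below that $m_p$ is finite and
grows at most exponentially in $p$. Then $\mu$ is supported away from $r=1$. The
substitution $K=r/(1-r)$, $\nu=\mu/(1-r)$ gives Eq.~(\ref{E:stieltjes}).

\textit{Bounded support.} Let $\mathcal K=\sum_{n\ge1}(A_+A_-)^n$. This is the
positive kernel which sums $e^{-st}f(v(t))$ over all upcrossings following a
given upcrossing. Since
$m_p=\langle1,A_-(1+\mathcal K)\mathcal K^p1\rangle$, it suffices to show that
$\mathcal K$ is bounded on $L^2(\varrho)$.

Fix a small $t_0>0$. For $f\ge0$ let $S_j(f)$ be the sum of $f(v(t))$ over the
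upcrossings of the stationary process in $[jt_0,(j+1)t_0)$. For $f,g\ge0$,
\[
n_0t_0\langle f,\mathcal Kg\rangle\le
\sum_{j\ge0}e^{-s(j-1)t_0}\,\EE\left[S_0(f)S_j(g)\right].
\]
By stationarity and the Cauchy-Schwarz inequality, it is enough to bound
$\EE S_0(f)^2$ by a multiple of $\|f\|^2$. Now
\[
\EE S_0(f)^2\le n_0t_0\left(\|f\|^2+2\langle f,\mathcal K_0f\rangle\right),
\]
where $\mathcal K_0$ sums $f$ over the further upcrossings within time $t_0$. By
time reversal, its adjoint is the same kernel for downcrossings.

We use the Gaussian upper bound of Delarue and Menozzi for Lipschitz drift
\cite{DM}. Integrated over the velocity, it says that for $t\le1$ the density of
$x(t)$ is at most $C_1t^{-3/2}\exp[-c_1(x-\bar x(t))^2/t^3]$. Here $\bar x$ is
the noise-free trajectory, and the constants do not depend on the initial point.
From $(x_b,\pm v)$ we have $|\bar x(t)-x_b\mp vt|\le C_2(1+v)t^2$. So for
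$t\le t_0$ the bound at $x=x_b$ is at most $C_3t^{-3/2}e^{-c_2v^2/t}$.

A crossing with speed $v'$ contributes $1/v'$ to the occupation density of $x$ at
$x_b$. By Fatou's lemma, both $\mathcal K_0$ and its adjoint therefore map the
function $1/v$ to a function not exceeding
\[
C_3\int_0^\infty t^{-3/2}e^{-c_2v^2/t}\,dt=\frac{C_4}{v}.
\]
By Schur's test $\mathcal K_0$ is bounded, and so is $\mathcal K$.

\textit{The bounds.} Put $R(K)=1-(1+K)\sum_ic_iK^i$. Expanding the square gives
\[
\int\frac{K^l\,\nu(dK)}{1+K}-Q_k^l
=\min_c\int\frac{K^lR(K)^2}{1+K}\,\nu(dK)\ge0 .
\]
The first integral equals $\hat{\mathcal F}$ for $l=0$ and
$m_0-\hat{\mathcal F}$ for $l=1$. This proves the two inequalities. The
polynomial $R$ is an arbitrary polynomial of degree at most $k$ with $R(-1)=1$.
Choosing the rescaled Chebyshev polynomial of $[0,K_*]$, and using
$\hat{\mathcal F}\le1$, gives Eq.~(\ref{E:gap}). \qed

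\section{Harmonic oscillator driven by colored noise}

A third variable lets trajectories pass each other without meeting, and then
even unimodality can fail. This happens in the second model of \cite{VSS},
\[
\dot x=v,\quad \dot v=-\gamma v-x+\eta,\quad
\dot\eta=-\frac{\eta}{\tau_c}+\frac{\sqrt{2D}}{\tau_c}\,\xi(t),
\]
with all three variables reset to fixed values.

Take $\gamma=4\varepsilon$ and $\tau_c=1/\varepsilon$. Put
$\Omega=\sqrt{1-4\varepsilon^2}$ and $c=e^{-5\pi\varepsilon/2}$. Choose the reset
values so that the noise-free trajectory is
\[
\bar x(t)=-e^{-2\varepsilon t}\cos\Omega t-2ce^{-\varepsilon t}.
\]
This requires $\eta_0=-2c(1-3\varepsilon^2)$. For small $\varepsilon$ the
function $\bar x$ is close to $-2-\cos t$ on $[0,6\pi]$, together with its
derivatives. It has three nondegenerate maxima there, near
$t_j=(2j-1)\pi/\Omega$. We have $\bar x(t_j)=(e^{-\varepsilon t_j}-c)^2-c^2$ and
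$\dot{\bar x}(t_j)=O(\varepsilon^2)$. The heights of the maxima are therefore
\[
M_j=-c^2+\pi^2\varepsilon^2\left(2j-\tfrac72\right)^2+O(\varepsilon^3),
\]
so that $M_2<M_1<M_3$.

Fix such an $\varepsilon$, put the threshold at $x_b=M_1$, and count the
upcrossings of $x_a=-2$. The noisy trajectory is $\bar x+\sqrt D\,G$, where $G$
is a centered differentiable Gaussian process which does not depend on $D$ and
has positive variance for $t>0$. As $D\to0$ the first maximum exceeds $x_b$ with
probability tending to $1/2$. If it does not, then with probability tending to
one the second maximum stays below $x_b$ and the third exceeds it. Hence
\[
(w_1,w_2,w_3)\to\left(\tfrac12,\,0,\,\tfrac12\right).
\]
For small $D$ the weights decay and revive. By Theorem~\ref{T:main}, no
two-dimensional diffusion with a sharp reset has these weights as its
distribution of turns.

\section{Summary}

We have determined which distributions can describe the number of oscillations
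before first passage in a two-dimensional system. For continuous strong Markov
dynamics started at a fixed point, the distribution is always bell-shaped. If
the count is nonnegative it has the form of Eq.~(\ref{E:gf}), and every
distribution of this form is a limit of such counts. For autonomous neuron
models the result concerns the probabilities of firing in successive
oscillations. For periodically driven one-dimensional models it also concerns
the values of the FPT density at a fixed phase.

The law has no adjustable parameter and can be compared with data. Firing
probabilities which decay and then revive exclude every two-variable diffusion
model with a sharp reset. The oscillator driven by colored noise shows that one
more variable suffices to produce such a revival.

The same geometry makes the Laplace transformed Wiener-Rice series a Stieltjes
series, for oscillators in equilibrium with white noise and Lipschitz force.
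Its first terms then give lower and upper bounds which converge geometrically at
each $s>0$, whatever the ratio of the relaxation time to the interval between
upcrossings.

\end{document}
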